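# THE CURSE OF DIMENSIONALITY IMPLIES NEAR-TIGHT TIME-SPACE LOWER BOUNDS FOR KERNEL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A data structure for Gaussian Kernel Density Estimation (KDE) stores a point set and approximates the average kernel value $\mu$ between the points and a query. Recent hashing-based constructions reach query time about $1/\mu^{0.05}$ in polynomial space, and leave open whether polynomial space can make the exponent vanish. We show that no data structure achieves this unless the curse of dimensionality conjecture for partial match is false. Under the conjecture, the best query exponent in space $1/\mu^{1+\delta}$ is positive for every $\delta$, and it equals $\delta^{-1+o(1)}$ as $\delta$ grows.

The proof is an unconditional reduction from exact partial match in dimension $c\log n$ to $(1+\varepsilon)$-approximate near neighbor search with $\varepsilon=1/\sqrt c$. Earlier reductions had $\varepsilon\approx1/c^2$, while KDE requires $\varepsilon\gg1/c$. Our rate matches that of dimension reduction. Under the same conjecture, it therefore also shows that the power $2$ in the classical space bound $n^{O(1/\varepsilon^2)}$ for near neighbor search is optimal.

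## 1 INTRODUCTION

Kernel density estimation is a basic tool of nonparametric statistics and a bottleneck in many kernel methods. As a data structure problem, it asks us to store a set $\mathcal P$ of $n$ points in $\mathbb R^d$ so that, for a query $\mathbf q$, we can approximate

$$\mu^*=\frac1n\sum_{\mathbf p\in\mathcal P}K(\mathbf p,\mathbf q),\qquad K(\mathbf p,\mathbf q)=e^{-\|\mathbf p-\mathbf q\|^2/2},\tag{1}$$

with small relative error. Costs are measured in terms of a known $\mu$ with $\mu^*\le\mu\le4\mu^*$.

In high dimension, uniform sampling answers a query in time about $1/\mu$. Charikar & Siminelakis (2017) lowered this to $1/\sqrt\mu$ by hashing. Charikar et al. (2020) reached $1/\mu^{0.173}$ in essentially linear space, using approximate near neighbor (ANN) search. The paper *Faster Kernel Density Estimation via Hashing Based Time-Space Tradeoffs*, cited below as FKDE, showed that more space buys faster queries. Its query exponent levels off near $0.05$ once the space reaches about $1/\mu^{4.15}$. Its authors ask whether polynomial space allows constant query time, or whether a formal lower bound rules this out. Here "constant" ignores factors $\mu^{-o(1)}$ and $\mathrm{poly}(d)$.

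An unconditional negative answer would be a polynomial query lower bound for an explicit static problem, which is far beyond current techniques. Known reductions from the Strong Exponential Time Hypothesis (SETH) do not answer the question either. They make $\mu$ so small that space $\mathrm{poly}(1/\mu)$ can hold the answers to all queries of the original problem.

We reduce from *partial match*: store $n$ strings in $\{0,1\}^d$, and decide whether one of them matches a query in $\{0,1,\star\}^d$, where $\star$ is a wildcard. The *curse of dimensionality conjecture* says that fast queries for this problem need space exponential in $d$; see Indyk & Motwani (1998) and Andoni et al. (2025). We use only weak forms of it, stated as Conjecture 6.

### 1.1 OUR CONTRIBUTIONS

Our main result answers the question of FKDE under this conjecture and determines how fast the query exponent can decay. It places no restriction on how the data structure works.

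**Theorem 1.** *(Informal) Assume the curse of dimensionality for partial match. Every Gaussian KDE data structure with space $\mathrm{poly}(1/\mu)$ has query time $1/\mu^{\Omega(1)}$. In space $1/\mu^{1+\delta}$, the optimal query exponent lies between $\delta^{-1-o(1)}$ and $O(1/\delta)$. For polylogarithmic query time, space $\exp(\log^{2-o(1)}(1/\mu))$ is necessary and space $\exp(O(\log^2(1/\mu)))$ is sufficient.*

The formal statement is Theorem 16. The lower bounds come from an unconditional reduction from exact search to approximate search, formalized in Theorem 14.

**Theorem 2.** *(Informal) Fix $\gamma\in(0,1)$ and let $c$ be large. Partial match in dimension $d=c\log n$ reduces to $n^{c^{1-\gamma+o(1)}}$ instances of $(1+1/\sqrt c)$-ANN, each on $n^{c^{\gamma+o(1)}}$ points. A query makes $\mathrm{poly}(d)$ calls to them.*

Dimension reduction turns $(1+\varepsilon)$-ANN into exact search in dimension $O(\varepsilon^{-2}\log n)$. This gives polylogarithmic query time in space $n^{O(1/\varepsilon^2)}$ (Kushilevitz et al., 2000; see also Indyk & Motwani, 1998). Theorem 2 goes from exact to approximate search at the same rate, which yields the following (Theorem 17).

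**Theorem 3.** *(Informal) Under the same conjecture, $(1+\varepsilon)$-ANN with query time $n^{o(1)}$ requires space $n^{1/\varepsilon^{2-o(1)}}$.*

Some assumption about exact search is unavoidable. Theorem 18 shows that a polynomial improvement of the exponent $1/\delta$ for KDE is *equivalent* to a polynomial improvement of the exponent $1/\varepsilon^2$ for ANN. Both improvements would follow from a corresponding improvement for exact Hamming nearest neighbor search.

Our bounds are asymptotic in $\delta$. They give no numerical lower bound at $\delta=0$, and they do not improve the upper bounds of FKDE at small $\delta$.

### 1.2 TECHNICAL OVERVIEW

**The gap that KDE needs.** Consider $M$ unit vectors and a query whose largest inner product with them is either at least $\theta$ or at most $\theta-\varepsilon$. KDE separates these cases with $\log(1/\mu)=O(\varepsilon^{-1}\log M)$. Partial match in dimension $c\log n$ has a lookup table of size $n^{O(c)}$, so a useful reduction needs $\varepsilon\gg1/c$.

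Embedding set disjointness pair by pair cannot give this. A constant-length protocol for disjointness on $c$ bits has advantage only $O(1/c)$ (Braverman & Moitra, 2013). Testing a *single* element is different: a set $Y\subseteq[c]$ and an element $i$ give the inner product $\langle\mathbf 1_Y/\sqrt c,\mathbf e_i\rangle\in\{0,1/\sqrt c\}$. Andoni et al. (2006) used this square root in a communication lower bound. Our task is to express all of partial match as an average of such single lookups.

**Making the stored sets sparse.** View partial match as the search for a stored set disjoint from a query set $Y$. Replace each stored set by a random sample of $k=h\log n$ of its elements, where $h$ is a small power of $c$. If a sample avoids $Y$, then the full set is a solution, or it is large and almost disjoint from $Y$.

In the second case we have learned many elements outside $Y$, and they have a short description: the index of the set and a few exceptions. We move to a precomputed structure in which those elements are deleted. Because the descriptions are short, $2^{O(d\log h/h)}$ structures suffice. This adapts the disjointness protocol of Babai et al. (1986) and its refinement by Andoni et al. (2025), who also use almost disjoint sets. Here the sparse search structure itself finds these sets.

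**Creating a gap with one lookup.** After hashing, the problem is to test $O(k)$ bits of the query, one in each of $O(k)$ tables of size $B\approx c/h$. A single bad bit must spoil a constant fraction of the lookups. As in Aaronson & Wigderson (2009) and Rubinstein (2018), we encode across the tables with a code that respects multiplication, and we use a certificate. Their verifier computes an inner product of two dense vectors, which loses the square root.

We instead write each table as an $m$-variate polynomial of degree $\Delta\approx mB^{1/m}$ and encode the *address* of the lookup. The verifier then needs one value of one polynomial. This is still not enough. The codes require a field of size about $\Delta^2$, so the table of values has about $B^2$ entries and the gap is again $1/B$.

The remedy is that every point of $\mathbb F_{\ell^2}^m$ lies on a line defined over $\mathbb F_\ell$. The certificate supplies the restriction of the polynomial to that line, and the verifier checks it at a point of $\mathbb F_\ell^m$. The table shrinks to size $B^{1+o(1)}$, and the gap becomes $B^{-1/2-o(1)}$.

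**Storing the certificates.** There are too many certificates to try at query time. However, the query vector does not depend on the certificate. We therefore store one data vector for every pair of a set and a certificate, and let the data structure search over both.

### 1.3 RELATED WORK

Charikar & Siminelakis (2017) proved a lower bound for KDE structures that make one probe. Backurs et al. (2017), Charikar & Siminelakis (2019) and Alman & Guan (2024) proved SETH-based hardness of kernel sums for very small densities or errors. For ANN, Andoni et al. (2006) proved the space bound $n^{\Omega(1/\varepsilon^2)}$ for a constant number of probes, and Andoni et al. (2017) proved tight tradeoffs in the list-of-points model. None of these results excludes query time $\mu^{-o(1)}$ for general data structures of polynomial size.

The closest reductions belong to the distributed PCP framework of Abboud et al. (2017). Starting from exact search in dimension $c\log n$, Rubinstein (2018) obtained a gap exponentially small in $c$. Chen & Williams (2019) improved it to about $c^{-6}$, and Abboud & Ron-Zewi (2023) to about $c^{-2}$. These reductions preserve near-linear query time. Ours enlarges the dataset and does not preserve it, but it reaches the gap $c^{-1/2}$.

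For partial match, Pătraşcu (2011) proved the space bound $2^{\Omega(d)}$ for decision trees and for a constant number of probes. For known upper bounds, see Charikar et al. (2002), Chan (2019), Andoni et al. (2025) and Gajulapalli et al. (2026).

## 2 PRELIMINARIES

**Notation.** We write $[n]=\{1,\dots,n\}$ and $L=\ln(1/\mu)$. The symbol $\log$ denotes the base $2$ logarithm.

### 2.1 BASIC SETUP

Data structures are randomized and must answer each fixed query correctly with probability $0.9$. Majorities or medians of independent copies reduce the error. Bounds in expectation become worst-case bounds by aborting at a large multiple of the expectation. For the problems in this subsection, all bounds suppress factors polynomial in the dimension.

Our reductions are black-box. Each result holds in the word RAM and in the cell-probe model, provided the conjecture is read in the same model.

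**Definition 4** (KDE). A KDE data structure receives $\mathcal P$ and $\mu$. On a query with $\mu/4\le\mu^*\le\mu$, it returns $(1\pm\frac1{20})\mu^*$. We bound its space and query time by nondecreasing functions $S(L),T(L)\ge1$. Let $\xi^*(\delta)$ be the infimum of all $\xi$ such that some KDE data structure has

$$S(L)=e^{(1+\delta+o(1))L},\qquad T(L)=e^{(\xi+o(1))L}.$$

**Definition 5** (ANN and gap inner product). In *$(1+\varepsilon)$-ANN* we store $n$ Euclidean points and a radius $r$. The answer must be YES if some point is within distance $r$ of the query, and NO if none is within distance $(1+\varepsilon)r$. A structure has *exponents* $(\sigma,\rho)$ if it has space $n^{\sigma+o(1)}$ and query time $n^{\rho+o(1)}$.

In *GapIP with gap $\varepsilon\in(0,1/2]$* we store unit vectors and a threshold $\theta\in[-1,1)$. The query is a unit vector $\mathbf u$. The answer must be YES if some stored $\mathbf v$ has $\langle\mathbf u,\mathbf v\rangle\ge\theta$, and NO if all have $\langle\mathbf u,\mathbf v\rangle\le\theta-\varepsilon$.

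GapIP with gap $\varepsilon$ is a special case of $(1+\varepsilon/5)$-ANN. Indeed, $r^2=2-2\theta\le4$ gives $r^2+2\varepsilon\ge(1+\varepsilon/2)r^2>(1+\varepsilon/5)^2r^2$.

### 2.2 PARTIAL MATCH

**Conjecture 6** (Curse of dimensionality, weak forms).

(a) For every $\gamma>0$ and all sufficiently large constants $c$, no partial match data structure for $d=\lfloor c\log n\rfloor$ has space $O(n^{c^{1-\gamma}})$ and query time $O(n^{c^{-\gamma}})$.

(b) For all constants $C>1$ and $\gamma>0$, no partial match data structure for $d=\lfloor\log^Cn\rfloor$ has space $2^{O(d^{1-\gamma})}$ and query time $n^{o(1)}$.

Both parts hold if, in these dimensions, query time $n^{0.01}$ requires space $2^{\Omega(d)}$. Each of our lower bounds uses only one part.

We work with sets. Map a string $x$ to $A=\{(i,x_i):i\in[d]\}$ and a query $y$ to $Y=\{(i,1-y_i):y_i\ne\star\}$. Then $x$ matches $y$ exactly when $A\cap Y=\emptyset$. So it suffices to store $A_1,\dots,A_n\subseteq[2d]$ and decide whether one of them is disjoint from a query set $Y$.

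### 2.3 CODES WITH MULTIPLICATION

The only nonelementary result we use is the existence of the following algebraic-geometry codes.

**Theorem 7** (Garcia & Stichtenoth, 1996; Shum et al., 2001). *Let $\ell\ge16$ be a power of two, let $G=\ell^j$ with $j\ge1$, and let $N=(\ell-1)G$. There are linear codes $C_0\subseteq C_1\subseteq\cdots\subseteq\mathbb F_{\ell^2}^N$ such that:*

1. *The coordinatewise product of a word of $C_r$ and a word of $C_{r'}$ lies in $C_{r+r'}$.*
2. *A nonzero word of $C_r$ has at most $r$ zero coordinates.*
3. *Any values on at most $G$ coordinates extend to a word of $C_{3G}$.*

*Generator matrices for $r<N$ can be computed in time $\mathrm{poly}(N)$.*

To relate this to the usual formulation, the $j$-th field of the Garcia–Stichtenoth tower has genus below $G$, a rational place $P_\infty$, and $N$ further rational places. The code $C_r$ evaluates the Riemann–Roch space of $rP_\infty$ at those $N$ places. Item 3 follows from the Riemann–Roch theorem, because $3G-G$ exceeds twice the genus.

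## 3 FRAMEWORK FOR REDUCING PARTIAL MATCH TO SPARSE SEARCH

This section reduces partial match to a problem in which each stored item reads few bits of the query.

**Definition 8** (Setup). Let $n$ be sufficiently large and let $d=\lfloor c\log n\rfloor\le n$. Choose $h$ with $16\le h\le c/3$, and put

$$b=c/h,\qquad k=\lceil h\log n\rceil.$$

The parameters $c$ and $h$ may depend on $n$.

**Definition 9** (Sparse and blocked disjointness). In *sparse disjointness* we store at most $n$ subsets of $[2d]$, each of size at most $k$. We must decide whether one of them is disjoint from a query set.

In *$(\kappa,B)$-blocked disjointness* we store at most $n$ words in $[B]^\kappa$. A query is a tuple $Y=(Y_1,\dots,Y_\kappa)$ of subsets of $[B]$. We must decide whether some stored word $x$ *avoids* $Y$, meaning that $x_i\notin Y_i$ for all $i$.

A decision structure for sparse disjointness also gives a *search* structure. Place the sets at the leaves of a balanced binary tree, build $O(\log n)$ copies at every node, and descend along majority YES answers. With error at most $n^{-3}$, this returns a disjoint set or correctly reports that none exists. The space grows by a factor $O(n\log n)$ and the time by a factor $O(\log^2n)$.

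**Data structure description.** Let $\mathcal Z$ be the family of all sets

$$(A_{i_1}\cup\dots\cup A_{i_r})\setminus E,\qquad 0\le r\le3b,\quad E\subseteq[2d],\quad|E|\le16d/h.\tag{2}$$

---

**Algorithm 1:** PARTIAL MATCH PREPROCESS

For every $Z\in\mathcal Z$, with independent randomness:

1. For each $i\in[n]$, set $R_{Z,i}=A_i\setminus Z$ if $|A_i\setminus Z|\le k$. Otherwise let $R_{Z,i}$ consist of $k$ independent uniform samples from $A_i\setminus Z$.
2. Build a sparse search structure $\mathcal D_Z$ on $R_{Z,1},\dots,R_{Z,n}$. Store it in a trie under the key $Z$.

Also store $A_1,\dots,A_n$.

---

**Algorithm 2:** PARTIAL MATCH QUERY

Given $Y$, set $Z=\emptyset$ and repeat at most $3b+1$ times, aborting if $Z\notin\mathcal Z$:

1. Ask $\mathcal D_Z$ for an index $i$ with $R_{Z,i}\cap Y=\emptyset$. If there is none, return NO.
2. If $A_i\cap Y=\emptyset$, return YES.
3. Set $Z\leftarrow Z\cup(A_i\setminus Y)$.

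---

**Query time and space.** The next two lemmas are proved in Appendix A.

**Lemma 10.** *If sparse disjointness has a data structure with space $S$ and query time $T$, then Algorithms 1 and 2 solve partial match with space $n^{O(b\log h)}S$ and query time $\mathrm{poly}(d)\,T$.*

**Lemma 11.** *If $(64k,\lfloor b\rfloor)$-blocked disjointness has a data structure with space $S$ and query time $T$, then sparse disjointness has one with space $O(S)+\mathrm{poly}(d)$ and query time $O(T)+\mathrm{poly}(d)$.*

## 4 DATA STRUCTURE FOR THE BLOCKED DISJOINTNESS PROBLEM

We now solve $(\kappa,B)$-blocked disjointness, for $B\ge2$, with one GapIP instance whose gap is $B^{-1/2-o(1)}$.

**Setting up the fields.** Let $m=\lceil\sqrt{\log B}\rceil$ and $a=\lceil B^{1/m}\rceil$. Let $\ell$ be the least power of two with $\ell\ge8ma$, and put $\Delta=\ell/8-1$. Then

$$16\le\ell\le32mB^{1/m},\qquad m(a-1)\le\Delta.\tag{3}$$

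Write $\mathbb F=\mathbb F_{\ell^2}$ and fix $\omega\in\mathbb F\setminus\mathbb F_\ell$. Apply Theorem 7 with the least admissible $G\ge\kappa$, so that $\kappa\le N\le\ell^2\kappa$. Put $r=3G(\Delta+1)$. Since $\ell\ge16$, we have $r=3G\ell/8\le0.4N$.

Identify $[B]$ with a subset of $I^m$, where $I\subseteq\mathbb F_\ell$ has size $a$. For $z\in[B]$, let $\chi_z$ be the $m$-variate Lagrange polynomial that equals $1$ at $z$ and $0$ on the rest of $I^m$. Its total degree is at most $\Delta$.

**Encoding a query.** For each $z\in[B]$, choose $\varphi_z\in C_{3G}$ with $\varphi_z(i)=\mathbf 1[z\in Y_i]$ for $i\in[\kappa]$. For every $i\in[N]$, define the polynomial

$$Q_i=\sum_{z\in[B]}\varphi_z(i)\,\chi_z.\tag{4}$$

For $i\in[\kappa]$ and $z\in[B]$, it satisfies $Q_i(z)=\mathbf 1[z\in Y_i]$.

**Encoding a word.** For $x\in[B]^\kappa$, choose $X_1,\dots,X_m\in C_{3G}$ such that $X(i):=(X_1(i),\dots,X_m(i))$ equals $x_i$ for $i\in[\kappa]$. For every $i\in[N]$, write

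$$X(i)=\alpha_i+\omega\beta_i,\qquad\alpha_i,\beta_i\in\mathbb F_\ell^m.$$

**Certificates.** A *certificate* is a tuple $\pi=(\pi_1,\dots,\pi_N)$ of univariate polynomials over $\mathbb F$ of degree at most $\Delta$, such that the word $(\pi_i(\omega))_{i\in[N]}$ lies in $C_r$ and vanishes on $[\kappa]$. The set $\Pi$ of certificates depends on neither $x$ nor $Y$.

**The vectors.** Index coordinates by $(i,t,z,y)\in[N]\times\mathbb F_\ell\times\mathbb F_\ell^m\times\mathbb F$, and define

$$\mathbf u_Y(i,t,z,y)=\frac{\mathbf 1[y=Q_i(z)]}{\sqrt{N\ell^{m+1}}},\qquad\mathbf v_{x,\pi}(i,t,z,y)=\frac{\mathbf 1[z=\alpha_i+t\beta_i,\ y=\pi_i(t)]}{\sqrt{N\ell}}.\tag{5}$$

The following is our main technical lemma. The proofs for this section are in Appendix B.

**Lemma 12.** *Let $\theta=\ell^{-m/2}$. The vectors in (5) are unit vectors of dimension at most $\kappa\ell^{m+5}$, and $\mathbf u_Y$ can be computed in time $\mathrm{poly}(\kappa,B)$. Moreover, $|\Pi|\le2^{\kappa\ell^4}$, and:*

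- *If $x$ avoids $Y$, then $\langle\mathbf u_Y,\mathbf v_{x,\pi}\rangle=\theta$ for some $\pi\in\Pi$.*
- *Otherwise, $\langle\mathbf u_Y,\mathbf v_{x,\pi}\rangle\le\theta/2$ for every $\pi\in\Pi$.*

**From inner products to densities.** A KDE structure may assume that the density is known within a factor of $4$. We respect this promise by adding points that contribute a known background density, and lowering the background in stages.

**Lemma 13.** *Suppose KDE has space $S(\cdot)$ and query time $T(\cdot)$, and let $\lambda=\varepsilon^{-1}\ln(16M)$. Then GapIP with gap $\varepsilon$ on at most $M$ vectors has space $\mathrm{poly}(\lambda)S(3\lambda)$ and query time $\mathrm{poly}(\lambda)T(3\lambda)$.*

**The full reduction.** Combining the four lemmas gives the following.

**Theorem 14.** *There is a function $\Gamma(b)=2^{O(\sqrt{\log b}\,\log\log b)}=b^{o(1)}$ such that the following hold in the setup of Definition 8.*

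1. *Suppose GapIP with gap $1/(\Gamma(b)\sqrt b)$ on at most $n^{h\Gamma(b)}$ vectors has space $S$ and query time $T$. Then partial match has space $n^{O(b\log h)}S$ and query time $\mathrm{poly}(d)\,T$.*
2. *Suppose KDE has space $S(\cdot)$ and query time $T(\cdot)$. Then partial match has space $n^{O(b\log h)}S(L)$ and query time $\mathrm{poly}(d)\,T(L)$, where*

$$L=6\,\Gamma(b)^2\sqrt{hc}\,\ln n.\tag{6}$$

Theorem 2 is the case $h=c^\gamma$. For constant $c$ and $h$, the KDE instances have dimension $O(L)$ and $(1/\mu)^{\Theta(1)}$ points, which is the regime studied in FKDE.

## 5 KDE DATA STRUCTURE TRADEOFFS

We first record the upper bound that our lower bound matches. It combines the lookup table of Kushilevitz et al. (2000) with the sampling scheme of Charikar et al. (2020). We do not optimize its constant. The proofs for this section are in Appendix C.

**Lemma 15.**

1. *For every integer $D\ge1$, KDE has a data structure with space $2^De^L\,\mathrm{poly}(D,L)$ and query time $e^{100L^2/D}\,\mathrm{poly}(D,L)$. In particular, $\xi^*(\delta)\le100/\delta$.*
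2. *Suppose $(1+\varepsilon)$-ANN has exponents $(\sigma,\rho)$, where $\varepsilon\le1$. Then $\xi^*(a+100\sigma/a)\le3\varepsilon+100\rho/a$ for every $a>0$.*

**Theorem 16.**

1. *Assume Conjecture 6(a). Then $\xi^*(\delta)>0$ for every $\delta\ge0$. For every $\gamma>0$ and all sufficiently large $\delta$,*
$$\delta^{-1-\gamma}\le\xi^*(\delta)\le100/\delta.$$
2. *Assume Conjecture 6(b). If $s\ge1$, $t\ge0$ and $s+t<2$, then no KDE data structure has space $e^{O(L^s)}$ and query time $e^{O(L^t)}$. Unconditionally, space $e^{O(L^s)}$ and query time $\mathrm{poly}(L)\,e^{O(L^{2-s})}$ are achievable for every $s\in[1,2]$.*
3. *Unconditionally, suppose $\xi^*(\delta)=0$ for some $\delta$. Then for every $\rho>0$ and all large constants $c$, partial match in dimension $\lfloor c\log n\rfloor$ has query time $O(n^\rho)$ and space $n^{c^{2/3+o(1)}}$.*

By item 3, excluding constant query time needs much less than Conjecture 6(a). It is enough that query time $n^{0.01}$ requires space $n^{c^{0.67}}$ for arbitrarily large $c$.

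**Theorem 17.** *Assume Conjecture 6(a). For every $\gamma>0$ and all sufficiently small $\varepsilon>0$, no $(1+\varepsilon)$-ANN data structure has exponents $(\varepsilon^{-2+\gamma},\varepsilon^\gamma)$.*

The last theorem places KDE between two exact search problems.

**Theorem 18.** *Read each statement below as beginning with "there is $\gamma>0$ such that".*

- **(H)** *For all large $c$, exact Hamming nearest neighbor search in dimension $\lfloor c\log n\rfloor$ has space $O(n^{c^{1-\gamma}})$ and query time $O(n^{c^{-\gamma}})$.*
- **(A)** *For all small $\varepsilon$, $(1+\varepsilon)$-ANN has exponents $(\varepsilon^{-2+\gamma},\varepsilon^\gamma)$.*
- **(K)** *For all large $\delta$, $\xi^*(\delta)<\delta^{-1-\gamma}$.*
- **(P)** *For all large $c$, partial match in dimension $\lfloor c\log n\rfloor$ has space $O(n^{c^{1-\gamma}})$ and query time $O(n^{c^{-\gamma}})$.*

*Then, unconditionally, $\mathrm{(H)}\Rightarrow\mathrm{(A)}\Leftrightarrow\mathrm{(K)}\Rightarrow\mathrm{(P)}$.*

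We do not know whether (K) implies (H).

## A DEFERRED PROOFS FROM SECTION 3

*Proof of Lemma 10.* Counting the choices in (2) gives

$$|\mathcal Z|\le(n+1)^{3b}\,(eh/8)^{16d/h}\le n^{6b+16b\log h}.$$

This gives the space bound. The time bound holds because there are at most $3b+1$ rounds.

For correctness, fix $Y$. Throughout Algorithm 2 we have $Z\cap Y=\emptyset$, so $A_i\cap Y\subseteq A_i\setminus Z$ for all $i$. Call a set $Z\in\mathcal Z$ disjoint from $Y$ *good* if both of the following hold:

- $\mathcal D_Z$ answers $Y$ correctly.
- $R_{Z,i}$ meets $Y$ for every $i$ with $|A_i\setminus Z|>k$ and $|A_i\cap Y|>\frac4h|A_i\setminus Z|$.

A fixed $Z$ fails to be good with probability at most $n^{-3}+n(1-4/h)^k\le2n^{-3}$.

Consider a round in which $Z$ is good. A YES answer is checked directly. A NO answer is correct because $R_{Z,i}\subseteq A_i$ for all $i$.

Suppose the round reaches step 3. Then $A_i\setminus Z$ meets $Y$ but $R_{Z,i}$ does not, so $w:=|A_i\setminus Z|>k$. Goodness gives $|A_i\cap Y|\le4w/h\le w/4$. Hence $Z$ gains at least $3w/4$ elements.

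As long as all rounds are good, the values $w$ therefore sum to at most $8d/3$. So step 3 is executed at most $8d/(3k)\le3b$ times. The union of the chosen sets contains at most $\frac4h\cdot\frac{8d}3\le16d/h$ elements of $Y$. The current $Z$ is this union with those elements removed, so $Z\in\mathcal Z$. Thus the algorithm does not abort, and it answers correctly.

Each good round that reaches step 3 strictly enlarges $Z$. The next round therefore uses a structure whose randomness is independent of the preceding rounds. The probability of ever reaching a set that is not good is at most $(3b+1)\cdot2n^{-3}=o(1)$. ∎

*Proof of Lemma 11.* We use cuckoo hashing (Pagh & Rodler, 2004). Let $W=32k$ and $B'=\lceil2d/W\rceil$, and pad the universe to size $WB'$. Draw two independent uniformly random partitions of it into $W$ labeled buckets of size $B'$. The $2W=64k$ buckets are the positions of our words. The alphabet consists of the $B'$ locations within a bucket and one blank. Its size is at most $b/16+2\le b$, hence at most $\lfloor b\rfloor$.

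For each stored set $A$, try to assign its elements to distinct buckets that contain them. If this is impossible, discard $A$. Otherwise form the word that records, in each bucket, the location of the assigned element, or the blank if there is none. For a query $Y$, let $Y_i$ be the set of locations in bucket $i$ occupied by elements of $Y$. The word of $A$ avoids $(Y_i)_i$ exactly when $A\cap Y=\emptyset$.

The conversion can err only on a YES instance, and only if all disjoint sets are discarded. Fix one disjoint set. By Hall's theorem, if it is discarded then, for some $1\le j<k$, some $j+1$ of its elements have both of their buckets among some $j$ buckets. The probability of this is at most

$$\sum_{j=1}^{k-1}\binom k{j+1}\binom{2W}j\Big(\frac jW\Big)^{2j+2}\le\frac{ek}{W^2}\sum_{j\ge1}j\Big(\frac{2e^2k}W\Big)^j<0.01.$$

Here we used $\binom k{j+1}\le(ek/j)^{j+1}$, $\binom{2W}j\le(2eW/j)^j$ and $2e^2k/W<1/2$. The resulting structure succeeds with probability at least $0.89$, and a majority of three copies restores $0.9$. ∎

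## B DEFERRED PROOFS FROM SECTION 4

Checking many values of a polynomial through its restriction to a curve is a standard PCP technique (Arora et al., 1998). Our passage to the subfield is related to the field descent of Cascudo et al. (2009).

*Proof of Lemma 12.* The vector $\mathbf u_Y$ has one nonzero coordinate for each $(i,t,z)$, and $\mathbf v_{x,\pi}$ has one for each $(i,t)$. Both are therefore unit vectors. Their dimension is $N\ell^{m+3}\le\kappa\ell^{m+5}$, which is $\mathrm{poly}(\kappa,B)$ by (3). The words $\varphi_z$, and hence $\mathbf u_Y$, can be computed by linear algebra in polynomial time. Counting coefficients gives

$$|\Pi|\le(\ell^2)^{(\Delta+1)N}\le2^{\kappa\ell^4}.$$

Fix $x$ and $Y$, and define

$$\psi(i)=Q_i(X(i)),\qquad\pi_i^*(t)=Q_i(\alpha_i+t\beta_i).$$

Each $\pi_i^*$ is a polynomial of degree at most $\Delta$, and $\pi_i^*(\omega)=\psi(i)$.

By (4), $\psi(i)=\sum_z\varphi_z(i)\chi_z(X(i))$. So $\psi$ is a linear combination of coordinatewise products of at most $\Delta+1$ words of $C_{3G}$. Theorem 7 gives $\psi\in C_r$. For $i\in[\kappa]$ we have $\psi(i)=\mathbf 1[x_i\in Y_i]$.

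For $t\in\mathbb F_\ell$, the point $\alpha_i+t\beta_i$ lies in $\mathbb F_\ell^m$. Hence (5) gives

$$\langle\mathbf u_Y,\mathbf v_{x,\pi}\rangle=\theta\cdot\Pr_{i\in[N],\,t\in\mathbb F_\ell}\big[\pi_i(t)=\pi_i^*(t)\big].\tag{7}$$

If $x$ avoids $Y$, then $\psi$ vanishes on $[\kappa]$. So $\pi^*$ is a certificate, and for it (7) equals $\theta$.

Suppose $x$ does not avoid $Y$, and let $\pi$ be any certificate. The words $\psi$ and $(\pi_i(\omega))_i$ both lie in $C_r$, and they differ on $[\kappa]$. They therefore agree in at most $r\le0.4N$ coordinates. At every other coordinate $\pi_i\ne\pi_i^*$, and these two polynomials agree on at most $\Delta<\ell/8$ points. The probability in (7) is at most $0.4+0.6/8<1/2$. ∎

*Proof of Lemma 13.* An empty instance is trivial. By duplicating vectors, assume there are exactly $M$ of them. For a query $\mathbf u$, put

$$\nu=\frac1M\sum_{\mathbf v}e^{-\lambda(1-\langle\mathbf u,\mathbf v\rangle)}\le1,\qquad\tau=\frac{e^{-\lambda(1-\theta)}}M.$$

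A YES instance has $\nu\ge\tau$. A NO instance has $\nu\le e^{-\lambda(1-\theta)-\lambda\varepsilon}=\tau/16$.

Let $J=\lfloor\log(1/\tau)\rfloor$. For $0\le j\le J$, let $\mathcal P_j$ consist of the $M$ points $\sqrt\lambda\,(\mathbf v,1)$ and $M$ copies of $(\mathbf 0,\sqrt{2j\ln2})$. Its density at $\mathbf q=\sqrt\lambda\,(\mathbf u,0)$ is

$$\mu_j^*=\tfrac12e^{-\lambda/2}(\nu+2^{-j}).$$

Build a KDE structure on $\mathcal P_j$ with parameter $\mu_j=\frac32e^{-\lambda/2}2^{-j}$, amplified to error $1/(10(J+1))$. Since $\ln M\le\lambda/2$, we have $J=O(\lambda)$ and

$$\ln(1/\mu_j)\le\lambda/2+2\lambda+\ln M\le3\lambda.$$

This gives the claimed space and time.

The query visits $j=0,1,\dots,J$ and maintains the invariant $\nu\le2^{-j}$. The invariant gives $\mu_j/3\le\mu_j^*\le2\mu_j/3$, so the KDE promise holds. From the returned estimate $\hat\mu_j$, compute $\hat\nu=2e^{\lambda/2}\hat\mu_j-2^{-j}$. Then $|\hat\nu-\nu|\le0.1\cdot2^{-j}$.

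- If $\hat\nu\ge2^{-j}/4$, answer YES. Here $\nu\ge0.15\cdot2^{-j}\ge0.15\tau>\tau/16$, so this is not a NO instance.
- Otherwise $\nu\le0.35\cdot2^{-j}<2^{-j-1}$, and the invariant holds at the next stage.

If no stage answers YES, answer NO. Then $\nu<2^{-J-1}<\tau$, so this is not a YES instance.

The promise and the tests have constant slack. The argument is therefore unaffected by rounding coordinates to a number of bits logarithmic in $\lambda$ and the dimension. ∎

*Proof of Theorem 14.* By Lemmas 10 and 11, it suffices to solve blocked disjointness with $\kappa=64k\le128h\log n$ and $B=\lfloor b\rfloor$. Store $\mathbf v_{x,\pi}$ for every input word $x$ and every $\pi\in\Pi$, and query with $\mathbf u_Y$. By Lemma 12 this is a GapIP instance of dimension $\mathrm{poly}(d)$ whose answer is the desired one. Its size is at most

$$n\cdot2^{\kappa\ell^4}\le n^{129h\ell^4}.$$

By (3), its gap is

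$$\frac\theta2\ge\frac1{2(32m)^{m/2}\sqrt b}.$$

Since $m=\lceil\sqrt{\log B}\rceil$ and $\ell\le32m2^m$, both $129\ell^4$ and $2(32m)^{m/2}$ are at most $2^{O(\sqrt{\log b}\log\log b)}$. Taking $\Gamma(b)$ to be their maximum proves item 1.

For item 2, apply Lemma 13 with $M=\lfloor n^{h\Gamma(b)}\rfloor$ and $\varepsilon=1/(\Gamma(b)\sqrt b)$. Then $3\lambda\le6\,\Gamma(b)^2h\sqrt b\,\ln n$, and $h\sqrt b=\sqrt{hc}$. ∎

## C DEFERRED PROOFS FROM SECTION 5

We map Euclidean points to bits using the parity of the hash of Datar et al. (2004).

**Claim 19.** *There is an increasing function $f:[0,\infty)\to[0,1/2]$, with $f'\ge1/20$ on $(0,2]$, that has the following property. For every $R>0$ there is an efficiently computable random map $\phi:\mathbb R^d\to\{0,1\}$ with $\Pr[\phi(\mathbf p)\ne\phi(\mathbf q)]=f(\|\mathbf p-\mathbf q\|^2/R^2)$.*

*Proof.* Let $\phi(\mathbf p)=\lfloor\langle\mathbf g,\mathbf p\rangle/w+s\rfloor\bmod2$, where $\mathbf g$ is a standard Gaussian vector, $s$ is uniform in $[0,2)$, and $w=\pi R/\sqrt2$. Given $z=\langle\mathbf g,\mathbf p-\mathbf q\rangle/w$, the bits differ with probability

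$$\mathrm{dist}(z,2\mathbb Z)=\frac12-\frac4{\pi^2}\sum_{j\ge1\text{ odd}}\frac{\cos(\pi jz)}{j^2}.$$

Averaging over $\mathbf g$ gives $f(y)=\frac12-\frac4{\pi^2}\sum_{j\text{ odd}}j^{-2}e^{-j^2y}$. Hence $f'(y)\ge4e^{-y}/\pi^2$, which exceeds $1/20$ for $y\le2$. ∎

Below, $\Phi$ denotes the concatenation of $D$ independent copies of $\phi$.

*Proof of Lemma 15.* Take $R^2=2L$ and write $y_{\mathbf p}=\|\mathbf p-\mathbf q\|^2/R^2$, so that $K(\mathbf p,\mathbf q)=\mu^{y_{\mathbf p}}$.

**The estimator.** Let $J=\lceil L\rceil$ and $x_j=j/J$. A point has *level* $j\in[J]$ if $j$ is the least index in $[J]$ with $y_{\mathbf p}\le x_j$. It has level $J+1$ if $y_{\mathbf p}>1$. For $j\in[J]$, let $\mathcal P_j$ contain each data point independently with probability $\eta_j=\min(1,\mu^{x_j-1}/n)$. Define $\mathcal P_{J+1}$ in the same way with $\eta_{J+1}=1/n$. The estimator

$$\frac1n\sum_{j=1}^{J+1}\ \sum_{\mathbf p\in\mathcal P_j\text{ of level }j}\frac{K(\mathbf p,\mathbf q)}{\eta_j}$$

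has mean $\mu^*$. If $\eta_j<1$, a point of level $j$ has $K(\mathbf p,\mathbf q)/\eta_j\le en\mu$. The variance is therefore at most $e\mu\mu^*\le4e(\mu^*)^2$, and the average of $O(1)$ independent copies is accurate with probability $0.99$.

We scan $\mathcal P_{J+1}$, whose expected size is $1$. It remains to recover the points of $\mathcal P_j$ with $y_{\mathbf p}\le x_j$, for each $j\in[J]$. Note that $\mathbb E|\mathcal P_j|\le1/\mu$.

**The table.** For each $z\in\{0,1\}^D$, store the list of all $\mathbf p\in\mathcal P_j$ such that $\Phi(\mathbf p)$ is within Hamming distance $Df(x_j)+\sqrt D$ of $z$. The query opens the list at $\Phi(\mathbf q)$. By Hoeffding's inequality, a sampled point with $y_{\mathbf p}\le x_j$ is in this list with probability at least $1-e^{-2}$. Thus $O(L)$ independent tables recover all required points with probability $1-o(1)$. The expected space is as claimed.

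To bound the length of the list, let $u=\min(y_{\mathbf p}-x_j,1)$. If $u>0$, then $f(y_{\mathbf p})-f(x_j)\ge u/20$. Hoeffding's inequality, together with $2\max(v-1,0)^2\ge v^2-2$ for $v\ge0$, bounds the probability that a sampled $\mathbf p$ is listed by

$$e^{2-Du^2/400}\le e^{2+100L^2/D}\,\mu^u.$$

The last step uses $Du^2/400+100L^2/D\ge uL$. The final expression is also a valid bound for $u\le0$, where it exceeds $1$. Since $\mu^u\le K(\mathbf p,\mathbf q)\mu^{-x_j}+\mu$, the expected length of the list is at most

$$e^{2+100L^2/D}\cdot\frac{\mu^{x_j-1}}n\cdot\big(n\mu^*\mu^{-x_j}+n\mu\big)\le2e^{2+100L^2/D}.$$

Scanning the lists and removing duplicates proves item 1. The bound on $\xi^*(\delta)$ is the case $D=\lceil\delta L\rceil$.

**Searching the lists with ANN.** For item 2, let $D=\lceil aL\rceil$ and $M=\lceil e^{100L/a}\rceil$. Split every list into groups of size $M$, with at most one smaller group. The list opened by the query has $O(1)$ groups in expectation.

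On each group, build a balanced binary tree with a $(1+\varepsilon)$-ANN structure at every node. Use radius $R\sqrt{x_j}$ and amplify to error $\mu^{10}$. With probability $1-o(1)$, all structures belonging to the opened lists answer $\mathbf q$ correctly. The query explores the children of every node that answers YES, and so reaches every required point in the lists.

Every node that answers YES contains a point with $y_{\mathbf p}\le(1+\varepsilon)^2x_j\le x_j+3\varepsilon$. The expected number of such points in $\mathcal P_j$ is at most $\eta_jn\mu^*/\mu^{x_j+3\varepsilon}\le\mu^{-3\varepsilon}$. The query time is therefore $\mu^{-3\varepsilon}M^{\rho+o(1)}$, and the space is $2^De^LM^{\sigma+o(1)}$. These are the claimed exponents. ∎

*Proof of Theorem 16.* The upper bounds follow from Lemma 15, with $D=\lceil L^s\rceil$ in item 2.

**Item 1.** We may assume $\gamma\le1$. Suppose $\xi^*(\delta)<\delta^{-1-\gamma}$ for some large $\delta$. Apply Theorem 14 with

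$$c=\delta^{2+\gamma},\qquad h=\delta^{\gamma/2},\qquad b=\delta^{2+\gamma/2}.$$

Equation (6) gives $L=\delta^{1+3\gamma/4+o(1)}\ln n$, where $o(1)$ refers to $\delta\to\infty$. Up to factors $n^{o(1)}$ for fixed $\delta$, partial match then has space $n^\sigma$ and query time $n^\rho$, with

$$\sigma=O(b\log h)+(1+\delta)\,\delta^{1+3\gamma/4+o(1)}=c\,\delta^{-\gamma/4+o(1)},\qquad\rho=\delta^{-\gamma/4+o(1)}.$$

Since $c\le\delta^3$, we get $\sigma<c^{1-\gamma/13}$ and $\rho<c^{-\gamma/13}$ once $\delta$ is large enough in terms of $\gamma$. For sufficiently large $\delta$, this contradicts Conjecture 6(a). The function $\xi^*$ is nonincreasing, so it is positive everywhere.

**Item 2.** Suppose such a data structure exists, and note that $t<1\le s$. Put $g=(2-s-t)/4$ and $\Lambda=(\log n)^{1/(t+g)}$. Apply Theorem 14 with

$$h=\Lambda^g,\qquad c=\Lambda^{s-t+g},\qquad b=\Lambda^{s-t}.$$

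Then $d=\lfloor\Lambda^{s+2g}\rfloor=\lfloor\log^Cn\rfloor$, where $C=(s+2g)/(t+g)>1$. Equation (6) gives

$$L=\Lambda^{(s+t)/2+2g+o(1)}=\Lambda^{1+o(1)}.$$

The logarithm of the space is $O(b\log h\log n+L^s)=\Lambda^{s+g+o(1)}\le d^{1-\Omega(1)}$. The logarithm of the query time is $O(\log d+L^t)=o(\log n)$. This contradicts Conjecture 6(b).

**Item 3.** Take $h=c^{1/3}$, so that $b=\sqrt{hc}=c^{2/3}$. For fixed $\delta$, Theorem 14 gives space $n^{c^{2/3+o(1)}}$. For each fixed $c$ we have $L=O(\log n)$, so a sufficiently small KDE query exponent gives query time $O(n^\rho)$. ∎

*Proof of Theorem 17.* We may assume $\gamma\le1$. Suppose such a structure exists for a small $\varepsilon$. Apply item 1 of Theorem 14 with

$$b=\varepsilon^{-2+\gamma/4},\qquad h=\varepsilon^{-\gamma/2},\qquad c=\varepsilon^{-2-\gamma/4}.$$

The gap is $\varepsilon^{1-\gamma/8+o(1)}\ge5\varepsilon$, so the ANN structure solves the GapIP instances. The resulting partial match structure has space exponent

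$$O(b\log h)+h\Gamma(b)\,\varepsilon^{-2+\gamma}\le c\,\varepsilon^{\gamma/2-o(1)}$$

and query exponent $h\Gamma(b)\,\varepsilon^\gamma=\varepsilon^{\gamma/2-o(1)}$. Since $c\le\varepsilon^{-3}$, these are below $c^{1-\gamma/7}$ and $c^{-\gamma/7}$ for small $\varepsilon$. This contradicts Conjecture 6(a). ∎

*Proof of Theorem 18.* Each statement remains true when $\gamma$ is decreased, so assume $\gamma\le1/2$.

We first map ANN to the Hamming cube. Use Claim 19 with $R=r$ and $D=O(\varepsilon^{-2}\log n)$. With probability $0.99$, all $n$ Hamming distances to the query are within $D\varepsilon/80$ of their means. Near points are then at distance at most $D(f(1)+\varepsilon/80)$, and far points at distance at least $D(f(1)+3\varepsilon/80)$.

**(H) ⇒ (A).** Solve this Hamming instance exactly, with $c=\Theta(\varepsilon^{-2})$. The exponents are $O(\varepsilon^{-2+2\gamma})$ and $O(\varepsilon^{2\gamma})$.

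**(K) ⇒ (A).** Replacing bits by $\pm1/\sqrt D$ turns the Hamming instance into GapIP with gap $\varepsilon/20$. Lemma 13 solves it with $L=O(\varepsilon^{-1}\log n)$. Take $\delta=\varepsilon^{-1+\gamma/2}$. The space exponent is $O(\delta/\varepsilon)=O(\varepsilon^{-2+\gamma/2})$, and the query exponent is $O(\delta^{-1-\gamma}/\varepsilon)=O(\varepsilon^{\gamma/4})$. So (A) holds with $\gamma/5$.

**(A) ⇒ (K).** Apply item 2 of Lemma 15 with $a=\varepsilon^{-1+\gamma/2}$. It gives $\xi^*(101a)\le103\varepsilon$. Every large $\delta$ equals $101a$ for some small $\varepsilon$, so $\xi^*(\delta)=O(\delta^{-1/(1-\gamma/2)})$. So (K) holds with $\gamma/2$.

**(K) ⇒ (P).** This is the computation in item 1 of the proof of Theorem 16, because $c=\delta^{2+\gamma}$ takes every sufficiently large value. ∎
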